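# Input Saturation Can Rule Out Semidefinite Descriptions of Convexified Scalar Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distributed primal decomposition for nonlinear optimal control requires each agent to optimize over the convex hull of its own trajectories. We ask whether this hull can be described by a linear matrix inequality with auxiliary variables, and we show that one state and one input are enough to prevent it. For the system $z^+=z^2+qu^2+r$, with $q>0$ and zero initial state, the hull is described by convex quadratic inequalities at every horizon if the input bounds are redundant. It has no semidefinite description if, along a trajectory strictly inside the state constraints, the input can spend the first ten steps at a bound $\bar u$ with $r+q\bar u^2>0$. We then consider scalar polynomial systems without state constraints, whose saturated dynamics is nonlinear and whose first input affects the state. If the saturated dynamics shrinks an invariant interval to a point, or if the input interval is short enough, then at long horizons the convex envelope of a quadratic cost with positive input weight has no semidefinite description. Neither has the hull, provided that the input does not enter additively.

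**Keywords:** Distributed optimization and MPC; convexification; spectrahedral shadows; sums of squares

## 1. INTRODUCTION

A way to coordinate many nonlinear systems under shared constraints is to replace the trajectory set of each system with its convex hull. In the scheme of Camisa and Notarstefano (2019), every agent solves a convex program over this hull at every iteration. Those authors note that an explicit description of the hull may be needed. Their experiment uses one-step predictions of a scalar quadratic system, for which it suffices to turn the dynamics into an inequality. This raises a question about longer horizons: does the hull of a *scalar* system always have an exact description that a conic solver can accept?

The related literature falls into two groups. The first concerns convexification in control. Exact convex reformulations for special input constraints are given in Açıkmeşe and Blackmore (2011). Moment relaxations (Lasserre (2001)) and their sparse versions (Waki et al. (2006)) apply to polynomial dynamics, and Kang et al. (2024) report that low orders are very accurate on trajectory problems. The chain structure also permits approximate linear formulations (Bienstock and Muñoz (2018)). The semidefinite representability of reach sets of integrators is discussed in Haddad and Halder (2021).

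The second group concerns the limits of semidefinite programming. The closed convex hull of a semialgebraic curve always has a semidefinite description (Scheiderer (2018a)). In dimension two this fails for suitable monomial embeddings (Scheiderer (2018b)). Further negative results concern separable quantum states (Fawzi (2021)), copositive matrices (Bodirsky et al. (2022)) and hyperbolicity cones (OpenAI (2026)). The explicit examples of Scheiderer and Fawzi use many mixed monomials as coordinates. A scalar system supplies only two coordinates per time step, both fixed by the dynamics, and its past and future interact through a single number.

This paper contributes the following results.

- For the system of Camisa and Notarstefano (2019), the one-step description extends to every horizon when the input bounds are redundant, as they are in their parameter ranges (Proposition 10). When the input can saturate for ten steps, under the sign and interiority conditions of Theorem 12, no semidefinite description exists.
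- At long horizons the obstruction occurs for every scalar polynomial system that satisfies Assumption 5 and either a contraction or a short-input condition (Theorem 7). It always affects the convex envelope of a quadratic cost. It affects the hull itself whenever the input is not additive.
- In these cases, semidefinite programs of bounded size cannot approximate the hull arbitrarily well (Corollary 9).

To our knowledge, these are the first such results for trajectory sets of scalar systems. The underlying principle, that a semidefinite description forces local sum-of-squares identities, is due to Scheiderer (2018b). Our task is to find, among the linear costs on trajectories, ones that are globally nonnegative and violate those identities.

Section 2 gives the set-up, and Section 3 develops the obstruction. Section 4 applies it to polynomial dynamics, and Section 5 treats the quadratic example.

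## 2. OPTIMIZATION SET-UP AND PRELIMINARIES

### 2.1 Motivation: Local Problems in Primal Decomposition

Consider agents with trajectories $\xi_i\in X_i$, costs $J_i$ and linear coupling constraints. In the algorithm of Camisa and Notarstefano (2019), agent $i$ holds an allocation $\mathbf y_i$ and computes a multiplier of a problem of the form

$$
\begin{aligned}
\min_{\xi,\rho}\quad & J_i(\xi)+M\rho\\
\text{subj. to}\quad & G_i\xi\le \mathbf y_i+\rho\mathbf 1,\qquad \xi\in\operatorname{conv}(X_i),\quad \rho\ge0 .
\end{aligned}\tag{1}
$$

We look for one description of $\operatorname{conv}(X_i)$, usable for all costs and coupling matrices. The question concerns a single agent, so we drop the index $i$.

### 2.2 Trajectory Sets and Their Convexification

Let $h(z,u)$ be a real polynomial and $z_0\in\mathbb R$. Let $\mathcal U$ be a compact interval of positive length and $\mathcal Z$ a closed interval. The trajectory set at horizon $K$ is

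$$
X_K=\{(z_1,\dots,z_K,u_0,\dots,u_{K-1}) : z_{k+1}=h(z_k,u_k),\ z_{k+1}\in\mathcal Z,\ u_k\in\mathcal U\ \ \forall k\}.
$$

With a nonlinear cost, the relaxation that corresponds to the Lagrangian dual uses the convex envelope of the cost over $X_K$. For the cost $J=\sum_{k=0}^{K-1}(az_{k+1}^2+bu_k^2)$, with $a\ge0$ and $b>0$, the epigraph of this envelope is

$$
E_K=\operatorname{conv}\{(\xi,\tau):\xi\in X_K,\ \tau\ge J(\xi)\}.
$$

The set $E_K$ projects onto $\operatorname{conv}(X_K)$.

### 2.3 Semidefinite Descriptions Review

A set $C$ is a *spectrahedral shadow of size $k$* if $C=\{\pi(v):A(v)\succeq0\}$, where $\pi$ is affine and $A$ is an affine map into the symmetric $k\times k$ matrices. We write *shadow* for short. Every set described by finitely many linear, second-order cone or semidefinite constraints, with auxiliary variables, is a shadow. Affine images and affine sections of shadows are shadows.

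Let $\bar u$ be an endpoint of $\mathcal U$. A convex combination of trajectories has $u_k=\bar u$ only if all of them do. Therefore:

> **Face property.** If $\operatorname{conv}(X_K)$ is a shadow, so is the convex hull of the trajectories having $u_k=\bar u$ at prescribed times. The same holds for $E_K$.

We use two standard facts (Bochnak et al. (1998)). A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on an open set is analytic on a dense open subset. The next lemma is a known form of the factorization theorem of Gouveia et al. (2013); see also Scheiderer (2018b) and Fawzi (2021).

**Lemma 1.** Let $C$ be a nonempty shadow of size $k$. There is a semialgebraic map $Q$ from $C$ to the positive semidefinite matrices of size $k+1$ with the following property. For every affine function $\ell$ that is nonnegative on $C$, there is $B_\ell\succeq0$ such that $\ell(\xi)=\operatorname{tr}(B_\ell Q(\xi))$ on $C$. □

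*Proof.* Take $v^\circ$ in the relative interior of $\{v:A(v)\succeq0\}$. On the affine hull of this set, $A(v)$ vanishes on $\ker A(v^\circ)$. Restricting $v$ to that hull and $A$ to the range of $A(v^\circ)$, we may assume strict feasibility. Semidefinite duality then gives $\ell(\pi(v))=\operatorname{tr}(BA(v))+b_0$, with $B\succeq0$ and $b_0\ge0$. Select a feasible $v(\xi)$ with $\pi(v(\xi))=\xi$ semialgebraically. Set $Q(\xi)=\operatorname{diag}(A(v(\xi)),1)$, padded with zeros if needed. ∎

## 3. APPROACH FOR NON-REPRESENTABILITY

*Approach idea:* saturate all inputs except two. The states then form two groups, each depending on one scalar, and the second free input links the groups. Under magnification, linear costs reproduce a polynomial $F(s)+G(t)\pm st$ that is nonnegative but is not a sum of squares.

### 3.1 A Polynomial with a Single Mixed Term

Ahmadi et al. (2023) proved that polynomials of this kind exist. We give an example that can be checked by hand.

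**Lemma 2.** There is a polynomial $F$ of degree six, with positive leading coefficient, such that
$$P(s,t)=F(s)+\tfrac14t^4-st$$
is nonnegative on $\mathbb R^2$ and is not a sum of squares of polynomials. □

*Proof.* Let $F_0(s)=\frac34|s|^{4/3}=\max_t\,(st-\frac14t^4)$. Let $H$ be the polynomial of degree at most five that matches $F_0$ and $F_0'$ at $1,8,27$, and let $\Pi(s)=(s-1)^2(s-8)^2(s-27)^2$. The quotient $(F_0-H)/\Pi$ extends continuously to $\mathbb R$ and tends to zero at infinity. Take an upper bound $\Lambda>0$ for it and set $F=H+\Lambda\Pi$. Then $F\ge F_0$, so $P\ge0$. Moreover, $P$ vanishes at $(1,1)$, $(8,2)$ and $(27,3)$.

Suppose that $P=\sum_iq_i^2$. Give $s$ weight 2 and $t$ weight 3. Top-weight terms of squares cannot cancel, so each $q_i$ has weight at most 6. It is therefore a combination of
$$1,\ s,\ s^2,\ s^3,\ t,\ st,\ t^2 .$$
For two such monomials $\mu,\nu$, let $\gamma(\mu,\nu)$ be the sum over $i$ of the products of their coefficients in $q_i$. Comparing the coefficients of $t^4$, $t^3$, $st^3$, $s^3t^2$ and $s^2t^2$ gives

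$$
\gamma(t^2,t^2)=\tfrac14,\qquad \gamma(t^2,t)=\gamma(t^2,st)=\gamma(t^2,s^3)=0,\qquad 2\gamma(t^2,s^2)=-\gamma(st,st)\le0 .
$$

Multiply each $q_i$ by its own coefficient of $t^2$ and add. The result is $\frac14t^2-c_2s^2+c_1s+c_0$, with $c_2\ge0$. Like every $q_i$, it vanishes at the three zeros of $P$, where $t=s^{1/3}$. Hence the strictly concave function $\frac14s^{2/3}-c_2s^2+c_1s+c_0$ has three positive zeros, which is impossible. ∎

### 3.2 Local Obstruction

The costs that reproduce $P$ near a point must also be nonnegative far from it. The next notion provides this.

**Definition 3.** Let $V$ be a space of univariate polynomials containing the constants, and let $m\ge2$ be even. A point $x_0$ is *$m$-exposed by $V$ on $I\subseteq\mathbb R$* if:

(i) every polynomial of degree at most $m$ is the Taylor polynomial of order $m$, at $x_0$, of some element of $V$;

(ii) some $g\in V$ satisfies $g(x)=(x-x_0)^m+O(|x-x_0|^{m+1})$ and $g>0$ on $I\setminus\{x_0\}$. □

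Let $\mathbf v_1,\mathbf v_2$ be vectors of univariate polynomials, and let $V^{(j)}$ be spanned by the constants and the entries of $\mathbf v_j$. For a compact semialgebraic set $\Omega\subset\mathbb R^3$, define

$$
\Gamma=\{(\mathbf v_1(x),\mathbf v_2(y),w):(x,y,w)\in\Omega\},\qquad W(x,y)=\min\{w:(x,y,w)\in\Omega\}.
$$

The domain $\mathcal D$ of $W$ is the projection of $\Omega$ onto $(x,y)$. Let $I_1$ be its projection onto $x$, and let $I_2(x)=\{y:(x,y)\in\mathcal D\}$. Let $\mathbf e$ be the unit vector of the coordinate $w$.

**Proposition 4.** Suppose that $\mathcal D$ contains an open disc on which $W$ is analytic and $W_{xy}\ne0$. Suppose also that, for each $(x_0,y_0)$ in the disc, $x_0$ is 6-exposed by $V^{(1)}$ on $I_1$ and $y_0$ is 4-exposed by $V^{(2)}$ on $I_2(x_0)$. Then neither $\operatorname{conv}(\Gamma)$ nor $\operatorname{conv}(\Gamma)+\mathbb R_+\mathbf e$ is a shadow. □

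*Proof.* Suppose that one of the two sets, call it $C$, is a shadow.

*Step 1: a fixed space of square roots.* With $Q$ as in Lemma 1, the matrix function
$$R(x,y)=Q\big(\mathbf v_1(x),\mathbf v_2(y),W(x,y)\big)^{1/2}$$
is semialgebraic. Shrink the disc so that $R$ is analytic on it, and translate its center to the origin. Let $\mathcal R$ be the finite-dimensional span of the entries of $R$. If $\ell$ is affine and nonnegative on $C$, then on the disc
$$\ell\big(\mathbf v_1(x),\mathbf v_2(y),W(x,y)\big)=\|B_\ell^{1/2}R(x,y)\|_F^2 .\tag{2}$$
The right-hand side is a sum of squares of elements of $\mathcal R$.

*Step 2: the costs.* Let $\kappa=W_{xy}(0,0)$. After replacing $t$ by $-t$ if necessary, write the polynomial of Lemma 2 as
$$P=\sum_{j=0}^6F_js^j+\tfrac14t^4+\operatorname{sign}(\kappa)\,st .$$
By Definition 3, we can choose:

- $g_0,\dots,g_6\in V^{(1)}$ with $g_j=x^j+O(x^7)$, and $g_6>0$ on $I_1\setminus\{0\}$;
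- $\tilde g\in V^{(2)}$ with $\tilde g=y^4+O(y^5)$, and $\tilde g>0$ on $I_2(0)\setminus\{0\}$;
- $\alpha\in V^{(1)}$ and $\beta\in V^{(2)}$ with $W-\alpha(x)-\beta(y)=\kappa xy+O(\|(x,y)\|^3)$.

For $\varepsilon>0$, the expression

$$
\ell_\varepsilon=\sum_{j=0}^6F_j\frac{g_j(x)}{\varepsilon^{j}}+\frac{\tilde g(y)}{4\varepsilon^4}+\frac{w-\alpha(x)-\beta(y)}{|\kappa|\,\varepsilon^2}\tag{3}
$$

is affine in $(\mathbf v_1(x),\mathbf v_2(y),w)$. Let $L_\varepsilon(x,y)$ be its value at $w=W(x,y)$. The coefficient of $w$ is positive, so $\min_C\ell_\varepsilon=\min_{\mathcal D}L_\varepsilon$. Moreover,
$$L_\varepsilon(\varepsilon s,\varepsilon t)\to P(s,t)\quad\text{uniformly on bounded sets as }\varepsilon\to0.\tag{4}$$

*Step 3: almost nonnegativity.* We claim that $\liminf_{\varepsilon\to0}\min_{\mathcal D}L_\varepsilon\ge0$. Below, $c_i$ denotes a positive constant independent of $\varepsilon$. On the compact set $I_1$ we have $g_6\ge c_1x^6$ and $|g_j|\le c_2|x|^j$. Since $F_6>0$, the first sum in (3) is at least $c_3(x/\varepsilon)^6-c_4$.

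Take $\varepsilon\to0$ along a sequence, with minimizers $(x_\varepsilon,y_\varepsilon)\to(\bar x,\bar y)\in\mathcal D$. There are three cases.

- If $\bar x\neq0$, the first sum grows like $\varepsilon^{-6}$ and the other terms are $O(\varepsilon^{-4})$. The values tend to $+\infty$.
- If $\bar x=0$ and $\bar y\ne0$, then $\tilde g(\bar y)>0$ and the second term grows like $\varepsilon^{-4}$. The first sum is bounded below and the last term is $O(\varepsilon^{-2})$. Again the values tend to $+\infty$.
- If $(\bar x,\bar y)=0$, put $(s,t)=(x_\varepsilon,y_\varepsilon)/\varepsilon$. The values are eventually at least $c_3s^6+\frac18t^4-c_5(1+s^2+t^2)$. They tend to $+\infty$ along subsequences on which $\|(s,t)\|\to\infty$. Along subsequences on which $(s,t)$ converges, they tend to a value of $P$ by (4).

This proves the claim. Hence there are $\eta_\varepsilon\to0$ such that $\ell_\varepsilon+\eta_\varepsilon\ge0$ on $C$.

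*Step 4: passage to the limit.* Choose a basis $r_1,\dots,r_d$ of $\mathcal R$ adapted to the filtration by order of vanishing at the origin. Then the lowest-order homogeneous parts $\bar r_i$ are linearly independent. The functions
$$r_i^\varepsilon(s,t)=\varepsilon^{-\deg\bar r_i}\,r_i(\varepsilon s,\varepsilon t)$$
converge to $\bar r_i$ uniformly on the unit disc. By (2), there are matrices $S_\varepsilon\succeq0$ such that
$$L_\varepsilon(\varepsilon s,\varepsilon t)+\eta_\varepsilon=(r^\varepsilon)^\top S_\varepsilon\, r^\varepsilon .$$
Integrate over the unit disc. The left-hand side stays bounded, and the Gram matrix $\int r^\varepsilon(r^\varepsilon)^\top$ has a positive definite limit. Therefore $\operatorname{tr}S_\varepsilon$ is bounded, and a subsequence converges to some $S\succeq0$. By (4), $P=\bar r^\top S\bar r$ on the disc, and hence everywhere. This contradicts Lemma 2. ∎

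## 4. NON-REPRESENTABILITY FOR POLYNOMIAL DYNAMICS

We now obtain the hypotheses of Proposition 4 from the dynamics. Fix an endpoint $\bar u$ of $\mathcal U$, and call $f=h(\cdot,\bar u)$ the *saturated map*. We write $f^k$ for its $k$-th iterate, with $f^0(z)=z$, and set
$$V_D=\operatorname{span}\{1,f^0,f^1,\dots,f^D\}.$$

**Assumption 5.** There are no state constraints, i.e., $\mathcal Z=\mathbb R$. The saturated map $f$ has degree at least two, and $h(z_0,\cdot)$ is not constant. □

State constraints that no trajectory violates leave $X_K$ unchanged, so they are also allowed.

### 4.1 Exposing Points with Iterates

**Lemma 6.** Let $\deg f\ge2$, let $z^\star\in\mathbb R$, and let $m\ge2$ be even. There are $D\in\mathbb N$, $\delta>0$ and $\theta\in(0,1)$ such that every $x_0$ with $0<|x_0-z^\star|\le\delta$ is $m$-exposed by $V_D$ on the interval $\{z:\theta|z-z^\star|\le|x_0-z^\star|\}$. □

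*Proof.* The iterates have distinct degrees, so $\bigcup_DV_D$ has infinite dimension. Its elements therefore have infinitely many different orders of vanishing at $z^\star$, including 0 and 1. Choose orders $j_0=0<j_1=1<j_2<\dots<j_m$ such that $j_2,\dots,j_m$ have the same parity. Choose $D$ and $g_0,\dots,g_m\in V_D$ with $g_i=(z-z^\star)^{j_i}+\text{higher-order terms}$. As $\lambda\to0$, the polynomials
$$g_i^\lambda(t)=\lambda^{-j_i}g_i(z^\star+\lambda t)$$
converge coefficientwise to $t^{j_i}$.

Consider first the span of these limiting monomials. By Descartes' rule, a nonzero element has at most $m$ positive zeros, counted with multiplicity. Hence the map to Taylor polynomials of order $m$ at $t=1$ is bijective. Let $g$ be the element with Taylor polynomial $(t-1)^m$.

The polynomial $g$ has no other positive zero, and its coefficients alternate in sign. Thus $g=\sum_i(-1)^ia_it^{j_i}$ with all $a_i>0$. Likewise $g'$ has no positive zero other than 1, so $g$ decreases on $[0,1]$. For $t\in(0,1]$ we get

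$$
g(-t)=\begin{cases}g(t)+2a_1t>0&\text{if }j_2,\dots,j_m\text{ are even},\\[2pt] 2a_0-g(t)\ge a_0>0&\text{if they are odd}.\end{cases}
$$

So the polynomial $g/(t-1)^m$ is positive on $[-1,1]$, and hence on $[-1/\theta,1/\theta]$ for some $\theta<1$.

For small $|\lambda|$, the Taylor map remains bijective on the span of the $g_i^\lambda$. The element with Taylor polynomial $(t-1)^m$ converges to $g$, so its quotient by $(t-1)^m$ remains positive on $[-1/\theta,1/\theta]$. Taking $\lambda=x_0-z^\star$ completes the proof. ∎

### 4.2 Main Result

We say that the input is *additive* if $h(z,u)=\psi(u+\varphi(z))$ for some polynomials $\psi,\varphi$.

**Theorem 7.** Let Assumption 5 hold, together with one of the following conditions.

(a) There is a compact interval $Z_0\ni z_0$ such that $h(Z_0\times\mathcal U)\subseteq Z_0$ and $\operatorname{diam}f^k(Z_0)\to0$.

(b) The length of $\mathcal U$ is below a positive threshold, which depends only on $h$, $z_0$ and $\bar u$.

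Then there is $K_0$ such that, for all $K\ge K_0$:

(i) $E_K$ is not a shadow, whatever the weights $a\ge0$ and $b>0$;

(ii) if the input is not additive, $\operatorname{conv}(X_K)$ is not a shadow. □

*Proof.* *Step 1: the face.* We choose two centers $z_1^\star,z_2^\star$ and an integer $L\ge0$. Lemma 6 gives $(D_1,\delta_1,\theta_1)$ at $z_1^\star$ with $m=6$, and $(D_2,\delta_2,\theta_2)$ at $z_2^\star$ with $m=4$. Set
$$n=L+1+D_1,\qquad K_0=n+L+1+D_2 .$$
Let $K\ge K_0$, and fix all inputs at $\bar u$ except $u_0$ and $u_n$. Define

$$
x=z_{L+1}=f^L(h(z_0,u_0)),\qquad p(x)=z_n=f^{D_1}(x),\qquad y=z_{n+L+1}=f^L(h(p(x),u_n)).
$$

We make the choices so that $|x-z_1^\star|\le\delta_1$ and $|y-z_2^\star|\le\delta_2$ for all $(u_0,u_n)\in\mathcal U^2$.

- Under (a), both centers are the common point of the nested intervals $f^k(Z_0)$, and $L$ is large.
- Under (b), take $L=0$ and $z_1^\star=f(z_0)$, and then $z_2^\star=f^{n+1}(z_0)$. The two bounds hold by continuity when $\mathcal U$ is short enough. This defines the threshold.

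The vectors $\mathbf v_1(x)=(f^j(x))_{j=0}^{D_1}$ and $\mathbf v_2(y)=(f^j(y))_{j=0}^{D_2}$ consist of coordinates of the trajectory. Let $w$ be either $u_n$ or the cost $J$, as specified in Step 3. Let $\Omega$ be the image of $\mathcal U^2$ under $(x,y,w)$.

*Step 2: a disc of exposed points.* Define
$$\rho_1=\max_{x\in I_1}|x-z_1^\star|,\qquad \rho_2(x)=\max_{u\in\mathcal U}|f^L(h(p(x),u))-z_2^\star| .$$
The set $I_1$ is an interval of positive length, and $\rho_2$ is continuous. The polynomial $h(z,\cdot)$ is constant for only finitely many $z$, so $\rho_2(x)>0$ for all but finitely many $x$. It follows that the inequalities
$$|x-z_1^\star|>\theta_1\rho_1,\qquad |y-z_2^\star|>\theta_2\rho_2(x)\tag{5}$$
define a nonempty, relatively open subset of $\mathcal U^2$.

The Jacobian determinant of $(u_0,u_n)\mapsto(x,y)$ is the nonzero polynomial $(\partial x/\partial u_0)(\partial y/\partial u_n)$. Hence the image of this subset contains an open disc. By (5) and Lemma 6, the exposure hypotheses of Proposition 4 hold on the disc.

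*Step 3: the mixed derivative.* Select semialgebraically, for each $(x,y)$ in the disc, inputs $(u_0,u_n)$ that attain $W(x,y)$. Shrink the disc so that the selection is analytic.

For given $x$ there are finitely many possible $u_0$, and for given $y$ there are finitely many possible $z_{n+1}$. By continuity, $u_0$ depends only on $x$, and $z_{n+1}=\zeta(y)$ depends only on $y$. The identity $f^L(\zeta(y))=y$ gives $\zeta'\ne0$. The selected input $u=u_n(x,y)$ satisfies $h(p(x),u)=\zeta(y)$. Differentiating shows that $h_u\neq0$ and

$$
u_y=\frac{\zeta'}{h_u},\qquad u_x=-\frac{p'h_z}{h_u},\qquad u_{xy}=-\frac{p'\zeta'\,\Delta}{h_u^3},\qquad\text{where }\ \Delta=h_{zu}h_u-h_{uu}h_z .\tag{6}
$$

Shrink the disc so that $p'\ne0$. Then $(x,y)\mapsto(p(x),u)$ is a local diffeomorphism. After shrinking once more, any given nonzero polynomial in $(z,u)$ is nowhere zero on the disc.

If $\Delta\not\equiv0$, take $w=u_n$. Then $W_{xy}=u_{xy}\ne0$ on a disc. By Proposition 4 and the face property, $\operatorname{conv}(X_K)$ is not a shadow. Neither is $E_K$, which projects onto it.

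If $\Delta\equiv0$, take $w=J$. On the face, $J$ is the sum of a function of $u_0$, the term $bu_n^2$, and a function of $z_{n+1}$. By (6),
$$W_{xy}=2b\,u_xu_y=-2b\,p'\zeta'h_z/h_u^2 .$$
This is nonzero on a disc, because $f$ is not constant and so $h_z\not\equiv0$. By Proposition 4, applied to $\operatorname{conv}(\Gamma)+\mathbb R_+\mathbf e$, and by the face property, $E_K$ is not a shadow. This proves (i).

*Step 4: the case $\Delta\equiv0$ is additive.* Since $\Delta=h_u^2\,\partial_u(h_z/h_u)$, we have $h_z=\omega(z)h_u$ for a rational function $\omega$. Write $h=\sum_{i=0}^dh_i(z)u^i$, with $d\ge1$ and $h_d\not\equiv0$. Comparing the coefficients of $u^d$ and $u^{d-1}$ gives $h_d'=0$ and $h_{d-1}'=d\,\omega h_d$. So $\omega=\varphi'$ for a polynomial $\varphi$. Then $h(z,v-\varphi(z))$ does not depend on $z$, and the input is additive. This proves (ii). ∎

*Remark 8.* Condition (a) and part (ii) apply to the logistic system $z^+=uz(1-z)$, for every $z_0\in(0,1)$ and every $\mathcal U\subset(1,3)$. Condition (b) requires no stability. The degree condition in Assumption 5 cannot be dropped. For a bilinear $h$, the states are multi-affine in the inputs, and $\operatorname{conv}(X_K)$ is a polytope. □

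### 4.3 Approximate Descriptions

One might hope to keep the size of the semidefinite program fixed and improve its accuracy by tuning its coefficients. This is also impossible.

**Corollary 9.** Suppose that $C=\operatorname{conv}(X_K)$ is not a shadow. For every $k$ there is $\varepsilon_k>0$ such that no shadow of size $k$ lies within Hausdorff distance $\varepsilon_k$ of $C$. Moreover, every semidefinite relaxation of $X_K$, including a moment relaxation of any fixed order, is inexact for some linear cost. □

*Proof.* We use the rescaling theorem of Briët et al. (2015). If a finite matrix with entries in $[0,T]$ has the form $(\operatorname{tr}(B_iQ_j))_{i,j}$, with positive semidefinite factors of size $k'$, then such factors can be chosen with operator norms at most $\sqrt{k'T}$.

Suppose that shadows $C_\nu$ of size $k$ converge to the compact set $C$. Let $\mathcal L$ be the set of affine functions with $0\le\ell\le1$ on $C$. Fix finitely many $\ell\in\mathcal L$ and $\xi\in C$. Choose points $\xi_\nu\in C_\nu$ with $\xi_\nu\to\xi$, and numbers $\eta_\nu\to0$ such that each $\ell+\eta_\nu$ is nonnegative on $C_\nu$.

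By Lemma 1 and rescaling, for large $\nu$ the matrix $(\ell(\xi_\nu)+\eta_\nu)$ has factors of size $k+1$ and norm at most $\sqrt{2(k+1)}$. The same then holds for the limit matrix $(\ell(\xi))$. By Tychonoff's theorem, there are $B_\ell,Q_\xi\succeq0$ with $\ell(\xi)=\operatorname{tr}(B_\ell Q_\xi)$ for all $\ell\in\mathcal L$ and all $\xi\in C$. Since $C$ is the set where all $\ell\in\mathcal L$ are nonnegative,
$$C=\{\xi:\exists\,Q\succeq0\text{ such that }\operatorname{tr}(B_\ell Q)=\ell(\xi)\ \ \forall\ell\in\mathcal L\}.$$
These equations define an affine subspace, so $C$ is a shadow, which is a contradiction.

For the last claim, a shadow that contains $C$ and is exact for every linear cost must equal $C$. ∎

## 5. QUADRATIC EXAMPLE

We return to the system of Camisa and Notarstefano (2019),
$$z_{k+1}=z_k^2+qu_k^2+r,\qquad z_0=0,\qquad q>0,\qquad \mathcal Z=[z^{\rm LB},z^{\rm UB}].\tag{7}$$
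Here we allow active state constraints and obtain an explicit horizon. We begin with redundant input bounds.

**Proposition 10.** Suppose that $\mathcal U\supseteq[-\rho,\rho]$ for some $\rho>0$ with $q\rho^2\ge z^{\rm UB}-r$. Then, for every $K$,
$$\operatorname{conv}(X_K)=\{(z,u): z_{k+1}\ge z_k^2+qu_k^2+r,\ \ z_{k+1}\in\mathcal Z\ \ \forall k\}.\qquad\square$$

*Proof.* The right-hand side is convex and contains $X_K$. For a point $(z,u)$ in it, let $\rho_k=\sqrt{(z_{k+1}-z_k^2-r)/q}$. Then $|u_k|\le\rho_k\le\rho$. The $2^K$ points $(z,\pm\rho_0,\dots,\pm\rho_{K-1})$ belong to $X_K$, and their convex hull contains $(z,u)$. ∎

The parameters in that paper satisfy $q\ge1$, $z^{\rm UB}-r\le14$ and $\mathcal U\supseteq[-5,5]$. Their one-step description is therefore valid at every horizon.

For saturating inputs we need a global version of Lemma 6.

**Lemma 11.** Let $f(z)=z^2+c$ with $c\ge0$, and let $m\ge2$ be even. Every $x_0>0$ is $m$-exposed by $V_{m-1}$ on $\mathbb R$. □

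*Proof.* Let $\operatorname{var}(g)$ be the number of sign changes in the coefficients of $g$. We claim that $\operatorname{var}(g')\le D$ for all $g\in V_D$. This is clear for $D=0$. For $D\ge1$, write $g(z)=a_1z+\hat g(z^2+c)$ with $\hat g\in V_{D-1}$, so that
$$g'(z)=a_1+2z\,\hat g'(z^2+c).$$
By the Budan–Fourier theorem, shifting the argument by $c\ge0$ does not increase the number of sign changes. Substituting $z^2$ and multiplying by $2z$ leave it unchanged. The constant $a_1$ adds at most one. The claim follows by induction.

Thus $\operatorname{var}(g)\le m$ on $V_{m-1}$, and a nonzero element has at most $m$ positive zeros, counted with multiplicity. Since $\dim V_{m-1}=m+1$, the map to Taylor polynomials of order $m$ at $x_0$ is bijective.

The element $g$ with Taylor polynomial $(z-x_0)^m$ is positive on $(0,\infty)\setminus\{x_0\}$ and has $\operatorname{var}(g)=m$. Equality in the count forces $g(0)$ and $a_1$ to be nonzero and of opposite signs. Hence $g(0)>0>a_1$. For $z>0$ we conclude that $g(-z)=g(z)-2a_1z>0$. ∎

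**Theorem 12.** Consider system (7) with $K\ge10$, and let $\bar u$ be an endpoint of $\mathcal U$ with $c=r+q\bar u^2>0$. Suppose that $X_K$ contains a trajectory with $u_0=\dots=u_9=\bar u$ whose states $z_1,\dots,z_K$ lie in the interior of $\mathcal Z$. Then $\operatorname{conv}(X_K)$ is not a shadow. □

*Proof.* Here $f(z)=z^2+c$. Consider the trajectories with $u_k=\bar u$ for $k\in\{1,2,3,4,5,7,8,9\}$, and put $x=z_1$ and $y=z_7$. Then
$$(z_1,\dots,z_6)=(f^j(x))_{j=0}^5=\mathbf v_1(x),\qquad (z_7,\dots,z_{10})=(f^j(y))_{j=0}^3=\mathbf v_2(y).$$
The trajectory in the hypothesis has $x>0$ and $y>0$. Move its inputs $u_0$ and $u_6$ slightly, to nonzero interior points $u_0^\circ,u_6^\circ$ of $\mathcal U$, and keep the other inputs fixed. Near $(u_0^\circ,u_6^\circ)$ the trajectories remain feasible, with $x,y>0$. The map $(u_0,u_6)\mapsto(x,y)$ has Jacobian determinant $4q^2u_0u_6\ne0$ there, so its image contains a disc.

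Let $w=-\operatorname{sign}(u_6^\circ)\,u_6$, and let $\Omega$ be the set of triples $(x,y,w)$ over all the trajectories considered. Write $p=f^5$ and $\Phi(x,y)=y-p(x)^2-r$. Every point of $\Omega$ satisfies $qw^2=\Phi$. On the disc, $\Phi>0$ and the negative root is attained. Therefore
$$W=-\sqrt{\Phi/q},\qquad W_{xy}=-\frac{p(x)\,p'(x)}{2\sqrt q\,\Phi^{3/2}}.$$
The polynomial $p$ is nonconstant with nonnegative coefficients, and $x>0$, so $W_{xy}\ne0$. Lemma 11 gives both exposure hypotheses. Proposition 4 and the face property complete the proof. ∎

If $0<c\le\frac14$, the constant input $\bar u$ keeps the states in $(0,\frac12)$. Theorem 12 then applies to every $K\ge10$, as soon as $[0,\frac12]$ lies in the interior of $\mathcal Z$.

For instance, take $z^+=z^2+u^2-1$ and $\mathcal Z=[-5,5]$. With $|u|\le5$, the hull is described by $K$ convex quadratic inequalities and the state bounds. With $|u|\le1.1$ we have $c=0.21$, and for every $K\ge10$ the hull has no semidefinite description of any size.

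## 6. CONCLUSIONS

We studied the convex hulls that appear in the local problems of distributed primal decomposition. For the scalar quadratic example, redundant input bounds give an exact conic description at every horizon, while ten saturated steps can exclude every such description. Under the hypotheses of Theorem 7, the same obstruction affects general scalar polynomial systems at long horizons. In these cases a semidefinite model of the hull must be approximate, and its size must grow with the required accuracy. Methods that access the hull through a nonconvex optimization oracle are not affected.

Two cases remain open. One is the saturated quadratic example at horizons $2\le K\le9$. The other is the hull $\operatorname{conv}(X_K)$ for saturating additive inputs, for which we have settled only the convex envelope of the quadratic cost.
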